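# A converse to the Laplace approximation under model misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace approximation to the log-marginal likelihood can be derived, up to a bounded error, without assuming that the posterior is asymptotically Gaussian. We show that Gaussian behavior is nevertheless a consequence. Suppose that the data are i.i.d. and that the approximation, centered at the pseudo-true parameter, holds throughout a regular family of true distributions along which that parameter varies nondegenerately. Then the working log-likelihood is locally asymptotically quadratic, in measure, at almost every member of the family. No continuity, convexity or moment condition is placed on the working model. If the local likelihood ratio is bounded and the posterior concentrates, the Bernstein–von Mises theorem and an exact Laplace formula follow. Examples show that the regularity of the family and the boundedness of the error are both sharp.

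## 1 Introduction

Let $Y_1,\dots,Y_n$ be independent and identically distributed observations, analyzed with a working model $\{p_\theta:\theta\in\Theta\}$. Here $\Theta\subseteq\mathbb R^d$ is open, each $p_\theta$ is a density with respect to a $\sigma$-finite measure $\mu$, and $p_\theta(y)$ is jointly measurable. Write $\ell_n(\theta)=\sum_i\log p_\theta(Y_i)$ and $\ell_n(\theta,\theta')=\ell_n(\theta)-\ell_n(\theta')$. For a continuous positive prior density $\pi$, the marginal likelihood and the posterior are
$$
\mathcal Z_n=\int_\Theta e^{\ell_n(\theta)}\pi(\theta)\,d\theta,\qquad \gamma_n(d\theta)=\mathcal Z_n^{-1}e^{\ell_n(\theta)}\pi(\theta)\,d\theta .
$$

The classical approximation of $\mathcal Z_n$ replaces the integrand by a Gaussian function (Schwarz, 1978; Tierney and Kadane, 1986). Bhattacharya and Pati (2020) showed that this step can be avoided. They assume that the log-likelihood ratio is controlled near the pseudo-true parameter $\theta^*$ and that the posterior concentrates there. In fixed dimension, their two-sided bounds give
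$$
\big|\log\mathcal Z_n-\ell_n(\theta^*)+\tfrac d2\log n\big|\le C \tag{1.1}
$$
with probability greater than $1/2$. Their assumptions leave the shape of the posterior free. We ask how much of this freedom can be used: can (1.1) hold over a whole family of true distributions while the posterior stays non-Gaussian?

Existing results on the shape of a misspecified posterior start from a quadratic approximation, or from smoothness conditions that supply one. Kleijn and van der Vaart (2012) assume local asymptotic normality. For i.i.d. data they obtain it from differentiability of the log-density, a square-integrable Lipschitz envelope, and a second-order expansion of the expected log-likelihood. Panov and Spokoiny (2015) and Miller (2021) work with quantitative quadratic approximations; see Bochkina (2022) for a review. Brunel (2026) allows nonsmooth concave log-likelihoods whose expectation has a second derivative. The high-dimensional expansions of Katsevich and Katsevich (2026) concern smooth integrands.

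The closest precedent for a result in the opposite direction is due to Le Cam (1970; 1986, Chapter 17). He showed that a family which is pointwise Lipschitz in the Hellinger distance is differentiable in quadratic mean almost everywhere. This gives a quadratic expansion of the likelihood of the family that generates the data. It gives no information on the likelihood of a different working model, for which the information identity that determines the quadratic term also fails.

In this article, we show that (1.1) transfers regularity from the true distributions to an arbitrary working model. The centering at $\ell_n(\theta^*)$ makes this possible. The statistic $\mathcal Z_n$ does not depend on the truth, so subtracting the bounds (1.1) for two nearby truths eliminates it and leaves a bound on a working log-likelihood ratio. From that bound we construct a score and a curvature matrix at almost every truth (Theorem 1). The assumptions of Bhattacharya and Pati (2020) then imply a Gaussian shape (Theorem 2). If the true distributions are any less regular, non-Gaussian posteriors can occur at every parameter value (Theorem 3). All of our results are for i.i.d. data and fixed $d$.

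## 2 Main result

Let $\{\mathbb P_t:t\in T\}$ be a family of candidate true distributions, indexed by a Borel set $T\subseteq\mathbb R^k$, with jointly measurable $\mu$-densities $q_t$. We also use $\mathbb P_t$ for the law of the sample, and $\mathbb E_t$ for expectation. Let $d_H(t,t')=\|\sqrt{q_t}-\sqrt{q_{t'}}\|_{L^2(\mu)}$. "Almost every" and "null" refer to Lebesgue measure.

Let $t\mapsto\theta_t\in\Theta$ be a Borel map. In applications, $\theta_t$ minimizes the Kullback–Leibler divergence from $\mathbb P_t$ to the working model, but we never use this property. For fixed $t$, put
$$
B_n(R)=\{\theta\in\Theta:\|\theta-\theta_t\|\le R/\sqrt n\},\qquad M_n(R)=\operatorname*{ess\,sup}_{\theta\in B_n(R)}|\ell_n(\theta,\theta_t)| .
$$
A bound involving an infinite log-likelihood is understood to fail. If $\mathcal Z_n\notin(0,\infty)$, we set $\gamma_n$ equal to the prior.

**Assumption 1 (True distributions).** For every $t\in T$, $\ \limsup_{t'\to t}d_H(t,t')/\|t'-t\|<\infty$.

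**Assumption 2 (Two-sided bound).** For every $t\in T$ there is $C_t<\infty$ such that
$$
\liminf_n\mathbb P_t\big\{\,|\log\mathcal Z_n-\ell_n(\theta_t)+\tfrac d2\log n|\le C_t\big\}>1/2 .
$$

**Assumption 3 (Likelihood ratio and posterior concentration).** For every $t\in T$ there are $R,C\in(0,\infty)$ such that
$$
\liminf_n\mathbb P_t\{M_n(R)\le C\}>3/4,\qquad \liminf_n\mathbb P_t\big[\gamma_n\{B_n(R)\}\ge3/4\big]>3/4 .
$$

Assumption 1 does not involve the working model. It holds for any family that is differentiable in quadratic mean, for example the tilts $q_t\propto q\,e^{t^\top g}$ of an arbitrary density $q$ by a bounded function $g$. Under Assumption 1, the family has a score $\sigma\in L^2(\mathbb P_t;\mathbb R^k)$ at almost every $t$, in the sense of (A.1) below.

Assumption 2 is the conclusion of Theorem 1 of Bhattacharya and Pati (2020) in the usual scaling: their $W$ equals $nI_d$, their $H$ has eigenvalues of order $n$, and their constants do not depend on $n$. In the same scaling, Assumption 3 is a weakening of their hypotheses. No uniformity in $t$ is required.

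We also need the pseudo-true parameter to respond to changes in the truth. Call a $d\times k$ matrix $J$ the *approximate derivative* at $t$ if
$$
\theta_{t'}=\theta_t+J(t'-t)+o(\|t'-t\|)
$$
as $t'\to t$ within a subset of $T$ of Lebesgue density one at $t$. Call $t$ *nondegenerate* if $J$ exists and has rank $d$. If the truths are indexed by their pseudo-true parameter, possibly together with nuisance parameters, then almost every $t$ is nondegenerate.

Given a function $\psi$ with values in $\mathbb R^d$ and a positive definite matrix $H$, define
$$
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\psi(Y_i),\qquad \nu_n=\mathcal N_d\Big(\theta_t+\frac{H^{-1}\Delta_n}{\sqrt n},\ \frac{H^{-1}}n\Big),
$$
$$
\widehat{\mathcal Z}_n=(2\pi/n)^{d/2}\,|H|^{-1/2}\,\pi(\theta_t)\exp\{\ell_n(\theta_t)+\Delta_n^\top H^{-1}\Delta_n/2\}.
$$
The total variation distance is normalized to lie in $[0,1]$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For almost every nondegenerate $t$, there are a mean-zero $\psi\in L^2(\mathbb P_t;\mathbb R^d)$ and a symmetric positive definite matrix $H$ with the following properties under $\mathbb P_t$.*

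*(a) The remainder $\rho_n(h)=\ell_n(\theta_t+h/\sqrt n,\theta_t)-h^\top\Delta_n+h^\top Hh/2$ satisfies*
$$
\int_{\|h\|\le R}\mathbb E_t\min\{1,|\rho_n(h)|\}\,dh\to0\qquad\text{for every }R. \tag{2.1}
$$

*(b) The matrix $V=\mathbb E_t(\psi\psi^\top)$ is positive definite, and $HJ=\mathbb E_t(\psi\sigma^\top)$.*

*(c) $\|\gamma_n-\nu_n\|_{\rm TV}=1-\widehat{\mathcal Z}_n/\mathcal Z_n+o_P(1)$.*

On the event in Assumption 2, the ratio $\widehat{\mathcal Z}_n/\mathcal Z_n$ is bounded away from zero. Thus (1.1) alone forces the posterior to contain a Gaussian component. The weight of that component need not tend to one, as the working model $\mathcal N(|\theta|,1)$ shows. The next theorem accounts for the remaining mass.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold. Then Assumption 2 holds, and $t\mapsto\theta_t$ has an approximate derivative almost everywhere. For almost every nondegenerate $t$, the conclusions of Theorem 1 hold together with the following.*

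*(a) For all $R$ and $C$,*
$$
\mathbb 1\{M_n(R)\le C\}\,\big\|\gamma_n\{\cdot\mid B_n(R)\}-\nu_n\{\cdot\mid B_n(R)\}\big\|_{\rm TV}=o_P(1).
$$

*(b) Suppose further that, under $\mathbb P_t$,*
$$
M_n(R)=O_P(1)\ \text{ for every }R,\qquad \gamma_n\{B_n(R_n)\}=1-o_P(1)\ \text{ for every }R_n\to\infty. \tag{2.2}
$$
*Then $\|\gamma_n-\nu_n\|_{\rm TV}=o_P(1)$ and $\mathcal Z_n/\widehat{\mathcal Z}_n=1+o_P(1)$.*

*If $k=d$, there is a null set $N\subset\Theta$ such that every $t$ with $\theta_t\notin N$ is nondegenerate and satisfies all these conclusions.*

Both theorems are proved in Appendix A. The last assertion of Theorem 2 requires nothing of $t\mapsto\theta_t$ beyond measurability: along a regular $d$-parameter family of truths, the Gaussian shape can fail only at a null set of pseudo-true values. Condition (2.2) strengthens Assumption 3 by letting the radius grow and the error probabilities vanish.

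The identity in Theorem 1(b) is the familiar generalized information equality. It is usually derived by differentiating under the integral sign, whereas here it is what produces $H$. The expected working log-likelihood is not assumed to exist.

Theorem 2(b) also identifies the bounded term in (1.1). If $\kappa_1,\dots,\kappa_d$ are the eigenvalues of $H^{-1}V$ and the $\zeta_j$ are independent standard normal variables, then
$$
\log\mathcal Z_n-\ell_n(\theta_t)+\frac d2\log n\ \Longrightarrow\ \log\frac{(2\pi)^{d/2}\pi(\theta_t)}{|H|^{1/2}}+\frac12\sum_{j=1}^d\kappa_j\zeta_j^2 .
$$
The matrix $H^{-1}V$ enters the model selection criteria of Lv and Liu (2014) but not the bounds of Bhattacharya and Pati (2020). We see that it governs the fluctuations between those bounds.

## 3 Verification and sharpness of assumptions

### 3.1 Regression with an arbitrary working error density

When the problem is equivariant, a bound at a single truth is enough and there is no exceptional set. Consider i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$. Let the working conditional density be $p(y-x^\top\theta)$, $\theta\in\mathbb R^d$, where $p$ is any Lebesgue density. This covers quantile regression, and also nonconvex and discontinuous losses. Let $q(y\mid x)$ be the true conditional density.

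**Corollary 1.** *Suppose that $\sqrt{q(y\mid x)}$ is locally absolutely continuous in $y$, and that*
$$
\mathbb E\Big[\|x\|^2\int\{\partial_y\sqrt{q(y\mid x)}\}^2dy\Big]<\infty .
$$
*Suppose that $|\log\pi(\theta)-\log\pi(\theta')|\le D+D\|\theta-\theta'\|$ for some $D$. If, for some $\theta^*$ and $C$, the probability of (1.1) has limit inferior greater than $1/2$, then the conclusions of Theorem 1 hold at this truth, with $\theta^*$ in place of $\theta_t$ and $J=I_d$. So do Theorem 2(a) and (b).*

*Proof.* Take $\mu$ to be the product of the law of $x$ and Lebesgue measure. Set $q_t=q(y-x^\top t\mid x)$ and $\theta_t=\theta^*+t$ for $t\in\mathbb R^d$. The inequality $\|f(\cdot-a)-f\|_2\le|a|\|f'\|_2$ gives Assumption 1.

The law of the process $\delta\mapsto\ell_n(\theta_t+\delta,\theta_t)$ under $\mathbb P_t$ does not depend on $t$. Also, $\pi(\cdot+t)/\pi(\cdot)$ is bounded above and below for each $t$. Hence Assumption 2 holds. Theorem 1(a) and (b) therefore hold at some $t$, and by translation at $t=0$. Appendix A deduces the other conclusions from (2.1) and the two-sided bound at the same truth. ∎

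The condition on the prior is satisfied by the Laplace-type priors that Bhattacharya and Pati (2020) use for generalized linear models.

### 3.2 Sharpness of Assumptions 1 and 2

Non-quadratic limits are known for median regression when the error density jumps at its median (Knight, 1998). The next result shows that an arbitrarily small departure from Assumption 1 already allows a non-Gaussian posterior, and that the same is true of Assumption 2. Take $T=\Theta=\mathbb R$ and a standard normal prior. Say that the posterior is *non-Gaussian at $t$* if
$$
\limsup_n\ \mathbb E_t\inf_\nu\|\gamma_n-\nu\|_{\rm TV}>0,
$$
where the infimum is over all normal distributions.

**Theorem 3.** *In each of the following cases, there are a working model and a family of truths with Kullback–Leibler minimizer $\theta_t=t$ that have the stated properties, and for which the posterior is non-Gaussian at every $t$.*

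*(a) Let $\omega$ be positive and nondecreasing on $(0,1]$, with $\omega(r)/r\to\infty$ as $r\to0$. Then $d_H(t,t')\le\omega(|t-t'|)$ whenever $|t-t'|$ is small, and Assumptions 2 and 3 and condition (2.2) hold at every $t$. So do Assumptions 1–4 of Bhattacharya and Pati (2020), for all large $n$.*

*(b) Let $c_n\to\infty$. Then Assumption 1 holds, and $\log\mathcal Z_n=\ell_n(t)-\frac12\log n+O_P(c_n)$ under every $\mathbb P_t$.*

The proof is in Appendix C.

**Remark 1.** The two qualifications on $t$ in Theorems 1 and 2 are also needed. Consider the working model $\mathcal N(m(\theta),1)$.

If $m(\theta)=\theta$ for $\theta\ge0$, $m(\theta)=6\theta/5$ for $\theta<0$, and $\mathbb P_t=\mathcal N(m(t),1)$, then (2.1) fails at the single point $t=0$.

If $m(\theta)=\theta^2$ for $\theta\ge0$, $m(\theta)=3\theta^2/2$ for $\theta<0$, and $\mathbb P_t=\mathcal N(t,1)$ with $t<0$, then $\theta_t\equiv0$ and every $t$ is degenerate. The posterior density of $h=\sqrt n\,\theta$ tends to a multiple of $e^{tm(h)}$, which is not Gaussian.

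## Appendix A. Proofs of Theorems 1 and 2

The main step is the following statement about arbitrary additive criteria. It is proved in Appendix B.

**Proposition 1.** *Suppose Assumption 1 holds. Let $f_t(y)$ be real-valued and jointly measurable, and put $F_n(t)=\sum_{i\le n}f_t(Y_i)$. Suppose there are statistics $\Lambda_n$, not depending on $t$, such that for every $t\in T$ and some $C_t<\infty$,*
$$
\liminf_n\mathbb P_t\{|F_n(t)-\Lambda_n|\le C_t\}>1/2 .
$$
*Then almost every $t\in T$ belongs to a Borel set $E\subseteq T$ of density one at $t$ for which the following holds. There are $\sigma,\varphi\in L^2(\mathbb P_t;\mathbb R^k)$ such that $\mathbb E_t\varphi=0$, the matrix $\Gamma=\mathbb E_t(\sigma\varphi^\top)$ is symmetric, and*
$$
\sqrt{q_{t'}}=\sqrt{q_t}\,\{1+(t'-t)^\top\sigma/2\}+o(\|t'-t\|)\quad\text{in }L^2(\mu),\ \text{ as }t'\to t\text{ in }E. \tag{A.1}
$$
*Moreover, whenever $t_n\in E$ and $u_n=\sqrt n(t_n-t)$ is bounded, we have under $\mathbb P_t$*
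$$
F_n(t_n)-F_n(t)=\frac1{\sqrt n}\sum_{i=1}^nu_n^\top\varphi(Y_i)-\frac12u_n^\top\Gamma u_n+o_P(1). \tag{A.2}
$$

### A.1 Proof of Theorem 1

**Reduction to Proposition 1.** Let $f_t=\log p_{\theta_t}$ where $p_{\theta_t}>0$, and $f_t=0$ elsewhere. Assumption 2 forces $\mathbb P_t(p_{\theta_t}=0)=0$ for every $t$. Hence Proposition 1 applies with $\Lambda_n=\log\mathcal Z_n+\frac d2\log n$.

For $t'\in E$, let $A=\{q_{t'}=0<q_t\}$. Then $\mathbb P_t(A)\le d_H(t,t')^2\to0$ as $t'\to t$, and (A.1) gives
$$
\mathbb P_t(p_{\theta_{t'}}=0)\le\mathbb P_t(A)\le\|t'-t\|^2\{\mathbb E_t(\|\sigma\|^2\mathbb 1_A)+o(1)\}=o(\|t'-t\|^2).
$$
The left side of (A.2) therefore equals $\ell_n(\theta_{t_n},\theta_t)$ with probability tending to one.

**Passage from $t$ to $\theta$.** We use Whitney's theorem (Federer, 1969, 3.1.8 and 3.1.16). It states that the set where a Borel map is approximately differentiable is covered, up to a null set, by countably many Borel sets on each of which the map agrees with a $C^1$ map. So for almost every nondegenerate $t$ we may shrink $E$, keeping density one at $t$, so that $\theta_{t'}=\Phi(t')$ on $E$, where $\Phi$ is $C^1$ and $D\Phi(t)=J$.

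Choose a $(k-d)\times k$ matrix $J_0$ whose rows complete those of $J$ to a basis. The map
$$
t'\mapsto\big(\Phi(t')-\theta_t,\ J_0(t'-t)\big)
$$
is a diffeomorphism near $t$. It sends $E$ locally onto a set $E^*\subseteq\mathbb R^d\times\mathbb R^{k-d}$ of density one at the origin.

Let $Jv=0$. By the density property, $E^*$ contains points $z_n$ and $z_n+(0,J_0v/\sqrt n)$ with $z_n=o(n^{-1/2})$. Their preimages $t_n,t_n'\in E$ satisfy
$$
\theta_{t_n}=\theta_{t_n'},\qquad \sqrt n(t_n-t)\to0,\qquad \sqrt n(t_n'-t)\to v .
$$
Since $F_n(t_n)=F_n(t_n')$, expansion (A.2) and the central limit theorem give $v^\top\varphi=0$ almost surely.

It follows that $\varphi=J^\top\psi$ with $\psi=(JJ^\top)^{-1}J\varphi$. The symmetric matrix $\Gamma=\mathbb E_t(\sigma\psi^\top)J$ vanishes on $\ker J$, so $\Gamma=J^\top HJ$ for a symmetric matrix $H$. As $J$ is onto, $HJ=\mathbb E_t(\psi\sigma^\top)$.

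In (A.2), we have $h_n:=\sqrt n(\theta_{t_n}-\theta_t)=Ju_n+o(1)$, and so $\rho_n(h_n)=o_P(1)$. Let
$$
A_n=\{h:\|h\|\le R,\ (h,w)/\sqrt n\in E^*\text{ for some }\|w\|\le1\}.
$$
This projection of a Borel set is Lebesgue measurable. By the density property, its complement in the ball of radius $R$ has measure tending to zero. Every sequence $h_n\in A_n$ comes from points $t_n\in E$ with $u_n$ bounded. Hence $\sup_{h\in A_n}\mathbb E_t\min\{1,|\rho_n(h)|\}\to0$, which proves (2.1).

**Positive definiteness.** Put
$$
g_n(h)=e^{h^\top\Delta_n-h^\top Hh/2},\qquad \chi_n(h)=e^{\rho_n(h)}\,\pi(\theta_t+h/\sqrt n)/\pi(\theta_t),
$$
with $\chi_n(h)=0$ if $\theta_t+h/\sqrt n\notin\Theta$. Then
$$
\mathcal Z_n=n^{-d/2}e^{\ell_n(\theta_t)}\pi(\theta_t)\int\chi_ng_n\,dh .
$$
By (2.1) and the continuity of $\pi$,
$$
\int_{\|h\|\le R}\min\{1,|\chi_n-1|\}\,dh=o_P(1)\qquad\text{for every }R. \tag{A.3}
$$
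On each ball, $\sup|\log g_n|=O_P(1)$. Using $\chi_n\ge1-\min\{1,|\chi_n-1|\}$, and then pairing $h$ with $-h$, we get
$$
\int\chi_ng_n\,dh\ge\int_{\|h\|\le R}g_n\,dh-o_P(1)\ge\int_{\|h\|\le R}e^{-h^\top Hh/2}dh-o_P(1).
$$
If $H$ were not positive definite, the last integral would be unbounded in $R$. This contradicts the upper bound on $\mathcal Z_n$ in Assumption 2.

If $v^\top\psi=0$ almost surely, then $v^\top HJ=0$, and so $v=0$. Thus $V$ is positive definite as well.

**Total variation.** Let $\bar\nu_n=\mathcal N_d(H^{-1}\Delta_n,H^{-1})$ and $w_n=\widehat{\mathcal Z}_n/\mathcal Z_n$. Since $\Delta_n$ is tight, (A.3) gives $\int\min\{1,|\chi_n-1|\}\,d\bar\nu_n=o_P(1)$. In particular,
$$
1/w_n=\int\chi_n\,d\bar\nu_n\ge1-o_P(1).
$$
The posterior law of $\sqrt n(\theta-\theta_t)$ has density $w_n\chi_n$ with respect to $\bar\nu_n$. Therefore
$$
1-\|\gamma_n-\nu_n\|_{\rm TV}=\int\min(1,w_n\chi_n)\,d\bar\nu_n=\min(1,w_n)+o_P(1)=w_n+o_P(1).\qquad∎
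$$

### A.2 Proof of Theorem 2

When both events in Assumption 3 occur,
$$
e^{-C}\int_{B_n(R)}\pi\ \le\ \mathcal Z_ne^{-\ell_n(\theta_t)}\ \le\ \tfrac43e^{C}\int_{B_n(R)}\pi .
$$
The integral is of exact order $n^{-d/2}$, so Assumption 2 holds. This is the argument of Bhattacharya and Pati (2020).

Next we show that $t\mapsto\theta_t$ is Lipschitz on each of countably many sets covering $T$. We use the standard inequality
$$
\|\mathbb P_t^{\otimes n}-\mathbb P_{t'}^{\otimes n}\|_{\rm TV}\le\sqrt n\,d_H(t,t'). \tag{A.4}
$$
For $m\in\mathbb N$, let
$$
T_m=\{t\in T:d_H(t,t')\le m\|t-t'\|\text{ for all }t'\in T\}. \tag{A.5}
$$
By Assumption 1 and the bound $d_H\le\sqrt2$, these sets are relatively closed and increase to $T$. Let $T_m'$ consist of those $t\in T_m$ for which $\mathbb P_t[\gamma_n\{B_n(m)\}>1/2]\ge3/4$ for all $n\ge m$. The sets $T_m'$ are Borel and cover $T$.

Take $t,t'\in T_m'$ at a distance $r>0$ so small that $n=\lfloor(4mr)^{-2}\rfloor\ge m$. By (A.4), with $\mathbb P_t$-probability at least $1/4$, the balls of radius $m/\sqrt n$ around $\theta_t$ and $\theta_{t'}$ both have posterior mass above $1/2$. The two balls must therefore meet, so
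$$
\|\theta_t-\theta_{t'}\|\le2m/\sqrt n\le12m^2r .
$$
Splitting each $T_m'$ into pieces of small diameter gives the required cover. Lipschitz extension, Rademacher's theorem and Lebesgue's density theorem now give approximate differentiability almost everywhere.

Fix $t$ at which Theorem 1 holds. On the event $\{M_n(R)\le C\}$, the essential supremum of $\chi_n$ over $\|h\|\le R$ is bounded by an $O_P(1)$ variable. Hence (A.3) gives
$$
\mathbb 1\{M_n(R)\le C\}\int_{\|h\|\le R}|\chi_n-1|\,g_n\,dh=o_P(1).
$$
Normalizing proves (a).

Under (2.2) the indicator can be removed. The distance $\|\gamma_n-\nu_n\|_{\rm TV}$ is at most the conditional distance in (a) plus $\gamma_n\{B_n(R)^c\}+\nu_n\{B_n(R)^c\}$. Letting $n\to\infty$ and then $R\to\infty$ shows that it is $o_P(1)$. Theorem 1(c) then gives $w_n\to1$ in probability, proving (b).

Finally, let $k=d$. A Lipschitz map of $\mathbb R^d$ into itself sends null sets to null sets. By the area formula, it also sends the set where its derivative is singular to a null set. Apply this on each Lipschitz piece, and let $N$ be the image of all exceptional or degenerate $t$. ∎

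## Appendix B. Proof of Proposition 1

The first step uses the following lemma, which is proved in Appendix D.

**Lemma 1.** *Given $a\ge1$ and $b\in(0,1]$, there are constants $K$ and $n_0$ with the following property. Let $S_j$ be the partial sums of i.i.d. real random variables $X_i$. If $n\ge n_0$ and $P(|S_j|\le a)\ge b$ for all integers $j\in[n/2,n]$, then $|1-Ee^{isX_1}|\le K/n$ for all $|s|\le1$.*

**Step 1: eliminating $\Lambda_n$.** With $T_m$ as in (A.5), let $E_m$ consist of those $t\in T_m$ for which
$$
\mathbb P_t\{|F_j(t)-\Lambda_j|\le m\}\ge1/2+1/m\qquad\text{for all }j\ge m .
$$
These Borel sets cover $T$, so it suffices to treat almost every point of $E=E_m$.

Take $t,t'\in E$ at a small distance $r>0$, and put $n=\lfloor m^{-4}r^{-2}\rfloor$. For $m\le j\le n$, (A.4) gives $\mathbb P_t\{|F_j(t')-\Lambda_j|\le m\}\ge1/2$. Consequently
$$
\mathbb P_t\{|F_j(t')-F_j(t)|\le2m\}\ge1/m .
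$$
By Lemma 1, there is $K=K(m)$ such that
$$
\sup_{0<s\le1}\big|1-\mathbb E_te^{is(f_{t'}-f_t)}\big|\le K\|t'-t\|^2,\qquad t,t'\in E. \tag{B.1}
$$
The restriction to small $r$ is removed by enlarging $K$.

**Step 2: constructing the score.** Following Le Cam (1970), we differentiate a Lipschitz map into a Hilbert space. To avoid moment conditions, we attach the criterion to the root density as a phase:
$$
\xi_t=\sqrt{q_t}\in L^2(\mu),\qquad G_t(y,s)=\xi_t(y)e^{isf_t(y)}\in L^2(\mu\otimes ds),\quad 0<s\le1 .
$$
With $X=f_{t'}-f_t$ and $\delta=t'-t$,
$$
G_{t'}-G_t=(\xi_{t'}-\xi_t)e^{isf_{t'}}+G_t(e^{isX}-1). \tag{B.2}
$$
The first term has norm at most $m\|\delta\|$. By (B.1), the second has squared norm at most $2K\|\delta\|^2$. Thus $t\mapsto(\xi_t,G_t)$ is Lipschitz on $E$, and by Kirszbraun's theorem it extends to a Lipschitz map on $\mathbb R^k$. A Lipschitz map from $\mathbb R^k$ into a Hilbert space is Fréchet differentiable almost everywhere (Benyamini and Lindenstrauss, 2000, Chapter 6).

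From now on, fix a density point $t\in E$ at which the extension is differentiable. For every $u\in\mathbb R^k$ and every sequence $r\downarrow0$, the set $E$ contains points of the form $t+ru+o(r)$. All limits below are taken along such sequences.

Let $\dot\xi$ be the derivative of $\xi$ at $t$. On $\{q_t=0\}$, the function $u^\top\dot\xi$ is a limit of nonnegative functions for every $u$, so $\dot\xi=0$ there. We may therefore write $\dot\xi=\xi_t\sigma/2$, which proves (A.1).

The function
$$
\kappa(x)=3\int_0^1|e^{isx}-1|^2ds=6\Big(1-\frac{\sin x}x\Big)
$$
lies between two positive multiples of $\min(x^2,1)$. So (B.1) shows that $X\to0$ in $\mathbb P_t$-probability as $t'\to t$ in $E$. By (A.1) and dominated convergence, the first term in (B.2) is $G_t\,\delta^\top\sigma/2+o(\|\delta\|)$. Dividing (B.2) by $G_t$ on $\{q_t>0\}$, we obtain $g\in L^2(\mathbb P_t\otimes ds;\mathbb C^k)$ such that
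$$
e^{isX}-1=\delta^\top g+o(\|\delta\|)\qquad\text{in }L^2(\mathbb P_t\otimes ds). \tag{B.3}
$$

Let $t'=t+ru+o(r)$. Since $e^{isX}-1=isX\{1+o_P(1)\}$, the variable $X/r$ converges in $\mathbb P_t\otimes ds$-measure to $u^\top g/(is)$. But $X/r$ is real and does not involve $s$. Hence $g(y,s)=is\varphi(y)$ for some $\varphi\in L^2(\mathbb P_t;\mathbb R^k)$, and $X/r\to u^\top\varphi$ in probability.

Taking squared moduli in (B.3) and integrating over $s$ gives $\kappa(X)/r^2\to(u^\top\varphi)^2$ in $L^1(\mathbb P_t)$. So $\min(X^2,1)/r^2$ is uniformly integrable, and it follows that
$$
(e^{iX}-1)/r\to iu^\top\varphi\ \text{ in }L^2(\mathbb P_t),\qquad \mathbb E_t\min(|X|^3,1)=o(r^2). \tag{B.4}
$$
Taking expectations in the first limit and using (B.1) gives $\mathbb E_t\varphi=0$.

**Step 3: constructing the curvature.** For $a,b\in E$, define
$$
D(a,b)=\mathbb E_a\sin(f_b-f_a).
$$
By (B.1), $|D(a,b)|\le K\|a-b\|^2$. We must improve this bound to a quadratic expansion. To do so, we compute how far $D$ is from being additive and then sum over a fine partition. This is the sewing argument of rough path theory (Gubinelli, 2004; Feyel and de La Pradelle, 2006). A similar mechanism underlies the differentiability theorem of Pansu (1989).

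Let $a=t+ru+o(r)$ and $b=t+r(u+w)+o(r)$ lie in $E$. Write $e_a=e^{i(f_a-f_t)}$, define $e_b$ likewise, and put $z=e^{i(f_b-f_a)}-1$. Then $e_b-e_a=e_az$, and so
$$
D(t,b)-D(t,a)-D(a,b)=\operatorname{Im}\Big\{\int q_t(e_a-1)z\,d\mu-\int(\xi_a-\xi_t)(\xi_a+\xi_t)z\,d\mu\Big\}.
$$
By (B.4), we have in $L^2(\mathbb P_t)$
$$
(e_a-1)/r\to iu^\top\varphi,\qquad z/r=\bar e_a(e_b-e_a)/r\to iw^\top\varphi .
$$
The first integral divided by $r^2$ therefore has a real limit.

For the second integral, $(\xi_a+\xi_t)z/r$ is bounded in $L^2(\mu)$, because (B.1) at the pair $(a,b)$ gives $\|\xi_az\|_2^2\le2K\|a-b\|^2$. Every subsequence has a further subsequence along which this function converges to $2i\xi_tw^\top\varphi$ almost everywhere on $\{q_t>0\}$. It therefore converges weakly in $L^2$ on that set. The other factor, $(\xi_a-\xi_t)/r$, converges strongly to $\xi_tu^\top\sigma/2$, which vanishes off that set. Hence the second integral divided by $r^2$ tends to $iu^\top\Gamma w$, and
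$$
D(t,b)-D(t,a)=D(a,b)-r^2u^\top\Gamma w+o(r^2). \tag{B.5}
$$

Now fix an integer $L$. Choose points $a_j=t+r(u+jw/L)+o(r)$ in $E$ for $0\le j\le L$, with $a_0=a$ and $a_L=b$. Sum (B.5) over the pairs $(a_j,a_{j+1})$. The terms $D(a_j,a_{j+1})$ contribute at most $Kr^2\|w\|^2/L+o(r^2)$ in absolute value. Thus
$$
\limsup_{r\to0}\Big|\frac{D(t,b)-D(t,a)}{r^2}+u^\top\Gamma w+\frac{L-1}{2L}w^\top\Gamma w\Big|\le\frac{K\|w\|^2}L .
$$
Letting $L\to\infty$ yields
$$
\{D(t,b)-D(t,a)\}/r^2\to-u^\top\Gamma w-w^\top\Gamma w/2. \tag{B.6}
$$
The case $a=t$ shows that, for any $t'=t+ru+o(r)$ in $E$,
$$
D(t,t')/r^2\to-u^\top\Gamma u/2. \tag{B.7}
$$
Substituting (B.7) for both terms on the left of (B.6) gives $u^\top\Gamma w=w^\top\Gamma u$. So $\Gamma$ is symmetric.

**Step 4: the expansion.** By passing to subsequences, we may assume in (A.2) that $u_n\to u$. Take $r=n^{-1/2}$ and $X_i=f_{t_n}(Y_i)-f_t(Y_i)$. The second part of (B.4) gives $\sum_i\min(|X_i|^3,1)=o_P(1)$. Hence $\max_i|X_i|<1$ with probability tending to one, and
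$$
\sum_i(X_i-\sin X_i)=o_P(1).
$$
The sum $\sum_i\{\sin X_i-n^{-1/2}u^\top\varphi(Y_i)\}$ has mean $nD(t,t_n)$, which tends to $-u^\top\Gamma u/2$ by (B.7). Its variance tends to zero by the first part of (B.4). This proves (A.2). ∎

## Appendix C. Proof of Theorem 3

**The construction.** An observation is a sequence $(Y^0,Y^1,\dots)$ of independent normal vectors with identity covariances, where $Y^0\in\mathbb R$ and $Y^j\in\mathbb R^2$ for $j\ge1$. Let $e(x)=(\cos x,\sin x)$ and $e^\perp(x)=(-\sin x,\cos x)$. Take integers $\lambda_0=1$ and $\lambda_j\ge4^j\lambda_{j-1}$, to be specified later. The means are as follows.

| | $Y^0$ | $Y^j,\ j\ge1$ |
|---|---|---|
| Working model at $\theta$ | $\theta$ | $(b_j/\lambda_j)\,e(\lambda_j\theta)$ |
| Truth at $t$ | $t-\sum_ja_jb_j/\lambda_j$ | $(a_j/\lambda_j)\,e^\perp(\lambda_jt)$ |

In case (a), take $a_j=2^j/20$ and $b_j=2^{-j}$. In case (b), take $a_j=0$ and $b_j=1$.

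Let $\mu$ be the centered law, restricted to the full-measure set where $\|y^j\|=O(j)$. The law with mean sequence $m$ has density $\exp(\langle y,m\rangle-\|m\|^2/2)$, and the series converge absolutely for the means above. The Hellinger affinity of two such laws is $\exp(-\|m-m'\|^2/8)$. With $r=|t-t'|$, this gives
$$
4d_H(t,t')^2\le r^2+\sum_ja_j^2\min(r^2,4/\lambda_j^2). \tag{C.1}
$$

Put $x_j=\lambda_j/\sqrt n$ and $L_n(h)=\ell_n(t+h/\sqrt n,t)$. The identity $e(x+z)=e(x)\cos z+e^\perp(x)\sin z$ gives, under $\mathbb P_t$,
$$
L_n(h)=-\frac{h^2}2-\sum_ja_jb_j\frac{x_jh-\sin(x_jh)}{x_j^2}+W_n(h), \tag{C.2}
$$
where
$$
W_n(h)=h\zeta_0+\sum_j\frac{b_j}{x_j}\big[\zeta_j\sin(x_jh)+\tilde\zeta_j\{\cos(x_jh)-1\}\big].
$$
For each $n$, the variables $\zeta_j,\tilde\zeta_j$ are independent and standard normal.

**The properties in case (a).** Choose $r_j$ such that $\omega(r)/r\ge2^ja_j$ on $(0,r_j]$. Then choose $\lambda_j$ such that $2a_j/\lambda_j\le2^{-j}\omega(r_j)$. The $j$th summand in (C.1) is then at most $4^{-j}\omega(r)^2$ for $r\le1$. Hence $d_H(t,t')\le\omega(r)$ for small $r$.

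We have $|z-\sin z|/z^2\le\min(|z|/6,2/|z|)$. Summing over $z=x_jh$, separately for $|z|\le3$ and $|z|>3$, gives at most $2/3+8/9<2$. Therefore
$$
0.4h^2\le-\mathbb E_tL_n(h)\le0.6h^2 .
$$
This shows that $\theta_t=t$, and it verifies Assumption 1 of Bhattacharya and Pati (2020) with $c=2/3$.

Next, $\mathbb E_tW_n'(h)^2=1+\sum_jb_j^2\le2$. Thus $I_n=\int W_n'(h)^2(1+h^2)^{-1}dh=O_P(1)$, and the Cauchy–Schwarz inequality gives
$$
W_n(h)^2\le I_n(|h|+|h|^3)\qquad\text{for all }h .
$$
So $W_n$ and $L_n$ are $O_P(1)$ uniformly on bounded sets, and $e^{L_n(h)}\le O_P(1)e^{-h^2/4}$ uniformly on $\mathbb R$. This proves (2.2), hence Assumptions 3 and 2. It also gives the stochastic and concentration assumptions of Bhattacharya and Pati (2020).

**The properties in case (b).** Here (C.1) gives Assumption 1. Also $\mathbb E_tL_n(h)=-h^2/2$, so $\theta_t=t$. Let $l(n)$ be the number of $j\ge1$ with $x_j\le1$. Then $|W_n(h)|\le U_n|h|+\tilde U_n$, where
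$$
U_n=|\zeta_0|+\sum_{1\le j\le l(n)}(|\zeta_j|+|\tilde\zeta_j|)=O_P\{1+l(n)\},\qquad \tilde U_n=2\sum_{j>l(n)}\frac{|\zeta_j|+|\tilde\zeta_j|}{x_j}=O_P(1).
$$
Integrating over $\mathbb R$ for an upper bound and over $[-1,1]$ for a lower bound gives
$$
\log\int e^{L_n(h)}\pi(t+h/\sqrt n)\,dh=O_P\big[\{1+l(n)\}^2\big].
$$
Choose $\lambda_j$ so that $c_n\ge(1+j)^2$ for all $n\ge\lambda_j^2$. The right side is then $O_P(c_n)$, as required.

**The shape of the posterior.** Consider the sample sizes $n=\lambda_l^2$. Then $x_l=1$ and $\sum_{j<l}x_j+\sum_{j>l}x_j^{-1}=O(4^{-l})$. In (C.2), apply Taylor's formula to the terms with $j<l$, and bound the terms with $j>l$ directly. With $S_l=\zeta_0+\sum_{1\le j<l}b_j\zeta_j$, this gives
$$
L_n(h)=hS_l-h^2/2-a_lb_l(h-\sin h)+b_l\{\zeta_l\sin h+\tilde\zeta_l(\cos h-1)\}+R_l(h).
$$
In case (a), $|R_l(h)|\le O_P(4^{-l})(1+|h|^3)$ and $S_l=O_P(1)$, and we have the Gaussian envelope found above. In case (b), $|R_l(h)|\le O_P(4^{-l})(1+h^2)$ and $S_l=O_P(\sqrt l)$, so $|R_l(h)|\le o_P(1)\{1+(h-S_l)^2\}$.

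In either case, dominated convergence applies after centering at $S_l$. Up to a translation, the posterior density of $h$ is within $o_P(1)$ in $L^1$ of the density proportional to
$$
\exp\{-z^2/2+A\sin(z+\alpha)\}.
$$
Here $\alpha$ is a random phase, $A=1/20$ in case (a), and $A=(\zeta_l^2+\tilde\zeta_l^2)^{1/2}$ in case (b).

For $A>0$ this density is not normal, and the normal laws form a closed set in total variation. Its distance from that set is therefore positive. The distance is continuous in $(A,\alpha)$ and periodic in $\alpha$, and the law of $A$ does not depend on $l$. Hence the posterior is non-Gaussian at $t$. ∎

## Appendix D. An auxiliary result

**Proof of Lemma 1.** We use the concentration function inequality of Esseen (1968). It states that, for an absolute constant $A$ and every $\lambda\ge1$,
$$
\sup_xP(x\le S_n\le x+\lambda)\le A\lambda\big[nE\min\{(X_1-X_2)^2,1\}\big]^{-1/2}.
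$$
Take $\lambda=2a$ and $K_1=(2aA/b)^2$. Conditioning on $X_2$ gives a real number $c$ with
$$
E\min\{(X_1-c)^2,1\}\le K_1/n .
$$
Define
$$
U_i=(X_i-c)\mathbb 1\{|X_i-c|\le1\},\qquad v=c+EU_1,
$$
$$
N=\#\{i\le n:|X_i-c|>1\},\qquad M=\max_{j\le n}\Big|\sum_{i\le j}(U_i-EU_i)\Big| .
$$
Then $EN^2\le K_1+K_1^2$, and Doob's inequality gives $EM^2\le4K_1$.

It remains to bound the drift $v$. Write
$$
S_j=jv+\sum_{i\le j}(U_i-EU_i)+\sum_{i\le j}(X_i-c)\mathbb 1\{|X_i-c|>1\}.
$$
The last sum takes at most $N+1$ values as $j$ runs from $1$ to $n$. If $v\ne0$, it follows that
$$
\#\{j\le n:|S_j|\le a\}\le(N+1)\{1+2(a+M)/|v|\}.
$$
Take expectations and use the Cauchy–Schwarz inequality. This gives $bn/2\le K_2(1+1/|v|)$, where $K_2$ depends only on $a$ and $b$. Hence $|v|\le4K_2/(bn)$ for $n\ge4K_2/b$. Finally, for $|s|\le1$,
$$
|1-Ee^{isX_1}|\le2P(|X_1-c|>1)+|v|+\tfrac12\operatorname{Var}(U_1)\le K/n.\qquad∎
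$$
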